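# RESOLE: REversed Working Set Selection for Structured Output LEarning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solver FASOLE for the Structured Output Support Vector Machine (SO-SVM) moves dual weight between two labels. It chooses the receiving label first and uses second order information only to choose the donor. We ask what happens when the order is reversed. For binary or normalized features the reversed rule still needs one call of the classification oracle per update, but its rate depends on a transport distance to the optimal set instead of the diameter of the features. The resulting solver, RESOLE, certifies an ε-optimal solution after $o(1/\varepsilon)$ calls on every compact label set. For positions in $d\ge2$ dimensions described by a Matérn kernel of smoothness $\nu<1$, linearly independent inputs and an arbitrary loss, it needs $\mathcal O(\varepsilon^{-d/(d+2\nu)})$ calls, independently of the number of labels. No randomized algorithm using the oracle has a better exponent. We also show that FASOLE's selection rule does not satisfy the transport bound.

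## 1 Introduction

The cost of training an SO-SVM is usually measured in calls of the classification oracle, which returns the best scoring label of one example. The cutting plane algorithm [10] and the Block-Coordinate Frank-Wolfe algorithm (BCFW) [13] need $\mathcal O(1/\varepsilon)$ calls. Faster rates are known with stronger oracles, such as marginal inference [16,20], or with constants that deteriorate as the label set grows [12].

Sequential dual ascent solvers [1,6] change two dual variables at a time: weight leaves a label $v$ and arrives at a label $u$. Franc [6] regards the search for the best pair as infeasible and adopts the strategy WSS2 from two-class SVMs [4]. The oracle supplies the label $u$ of the highest score, and $v$ is then chosen to maximize the exact improvement.

In a two-class SVM the two indices play symmetric roles. In an SO-SVM they do not: $v$ comes from a short list of active labels, while $u$ ranges over all labels. WSS2 thus spends its second order information on the smaller choice. What would be gained by spending it on the larger one?

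We show that this can improve the order of convergence. When $v$ is fixed first, the oracle can look for a good label *near* $v$. Late in the optimization the weight has to travel only a short distance, and short moves admit large steps.

Section 2 fixes the notation. Section 3 gives the solver, its rates and a matching lower bound. Section 4 reviews earlier work, Section 5 separates the solver from WSS2, and Section 6 concludes. All proofs are in the appended supplementary material.

## 2 Formulation of the Problem

There are $m$ examples $(x_i,y_i)$ and a label set $\mathcal Y$, finite unless stated otherwise. The vectors $\psi_i(y)=\psi(x_i,y)-\psi(x_i,y_i)$ lie in a Hilbert space. Each example has its own loss $\Delta_i:\mathcal Y\to[0,L]$ with $\Delta_i(y_i)=0$. With the scores $s_i(y,w)=\Delta_i(y)+\langle w,\psi_i(y)\rangle$, the task is to minimize
$$P(w)=\frac\lambda2\|w\|^2+\frac1m\sum_i\max_y s_i(y,w).$$
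Given $(i,w)$, the classification oracle returns a maximizer of $s_i(\cdot,w)$ and its score.

The dual feasible set $\mathcal A$ consists of all $\alpha\ge0$ with $\sum_y\alpha_i(y)=1/m$ for each $i$. The dual objective is
$$D(\alpha)=\sum_{i,y}\alpha_i(y)\Delta_i(y)-\frac\lambda2\|w(\alpha)\|^2,\qquad w(\alpha)=-\frac1\lambda\sum_{i,y}\alpha_i(y)\psi_i(y).$$
We have $\min P=\max D$. Let $\mathcal A^*$ be the set of maximizers and $h(\alpha)=\max D-D(\alpha)$. Expanding squares gives, for $w=w(\alpha)$ and all $\beta\in\mathcal A$ and $w'$,
$$D(\beta)-D(\alpha)=\sum_{i,y}\big(\beta_i(y)-\alpha_i(y)\big)s_i(y,w)-\frac\lambda2\|w(\beta)-w\|^2,\tag{1}$$
$$P(w')-D(\alpha)=\frac\lambda2\|w'-w\|^2+\sum_{i,v}\alpha_i(v)\Big(\max_u s_i(u,w')-s_i(v,w')\Big).\tag{2}$$
We write $c_i(u,v)=\|\psi_i(u)-\psi_i(v)\|^2$, fix a bound $R^2\ge\max c_i(u,v)$, and put $B=R^2/(\lambda m)$.

## 3 Proposed Algorithm

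### 3.1 Reversed Selection Strategy

We say that $\alpha$ has *resolution* $k$ if its entries are multiples of $\gamma_k=1/(mk)$. Such a point is a list of $k$ labels per example. Put $\theta_k=\gamma_k/(2\lambda)$. By (1), moving the weight $\gamma_k$ from $v$ to $u$ in example $i$ increases $D$ by exactly
$$\gamma_k\big(s_i(u,w)-s_i(v,w)-\theta_kc_i(u,v)\big).\tag{3}$$

**Selection of $i$ and $v$.** We draw $(i,v)$ with probability $\alpha_i(v)$.

**Selection of $u$.** We maximize (3) over all labels, that is, we solve
$$M_i(v)=\max_{u\in\mathcal Y}\big(s_i(u,w)-\theta_kc_i(u,v)\big).\tag{4}$$
Suppose that there are vectors $a_i$ with
$$\|\psi_i(y)\|^2=\langle a_i,\psi_i(y)\rangle\quad\text{for all }y.\tag{5}$$
Then (4) is a single call of the ordinary oracle at $w+\theta_k(2\psi_i(v)-a_i)$, as in [8]. For features of constant norm, (5) holds with $a_i=-2\psi(x_i,y_i)$. For binary features it holds with $a_i=\mathbf 1-2\psi(x_i,y_i)$.

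When (5) fails we count a solution of (4) as one call. In a tree model whose parts and edges have separate parameters, for example, the usual dynamic program solves (4).

**Algorithm 1.** RESOLE

```
Initialization: α_i(y_i) := 1/m, all other α_i(y) := 0, w := 0
for stage j = 0, 1, 2, ... do
    k := 2^j
    T_j := ⌈m ln(1 + 2L/B)⌉ if j = 0, otherwise T_j := 5mk
    repeat T_j times                      (update at resolution k)
        draw (i,v) with probability α_i(v)
        u := a maximizer in (4)
        α_i(v) := α_i(v) − γ_k ;   α_i(u) := α_i(u) + γ_k
        w := w + (γ_k/λ)(ψ_i(v) − ψ_i(u))
```

Since $u=v$ is allowed, $D$ never decreases, and all iterates have $D\ge0$. Let $\alpha^j$ be the iterate at the end of stage $j$. It costs at most $T_0+10m2^j$ calls.

### 3.2 Convergence for General Label Sets

Define the transport cost
$$W(\alpha,\beta)=\sum_i\min_{\pi_i}\sum_{v,u}\pi_i(v,u)\,c_i(u,v),$$
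where $\pi_i\ge0$ has marginals $\alpha_i$ and $\beta_i$. The function
$$\omega(\eta)=\frac1{R^2}\sup\Big\{\inf_{\beta\in\mathcal A^*}W(\alpha,\beta)\ :\ h(\alpha)\le\eta,\ D(\alpha)\ge0\Big\}\in[0,1]$$
measures how far the weight of a nearly optimal point may still have to travel. The algorithm does not need to know it.

**Theorem 1.** *For every $j\ge0$,*
$$\mathbb E\,h(\alpha^j)\le\frac B{2^j}\Big(4^{-j}+\frac12\sum_{l=1}^j4^{l-j}\,\omega(B2^{-l})\Big).$$

The bracket is at most one. Hence $T_0+20R^2/(\lambda\varepsilon)$ calls always give $\mathbb Eh\le\varepsilon$, which is the order of the BCFW bound [13]. Any decay of $\omega$ improves on it.

To obtain a certificate of precision $\varepsilon$, we run the following test on a copy of $\alpha^j$ after each stage $j\ge1$. Let $k'$ be the least power of two with $k'\ge\max\{2^j,B/\varepsilon\}$. Draw $\tau$ uniformly from $\{0,\dots,T_j-1\}$ and make $\tau$ updates at resolution $k'$. Evaluate $P(w(\alpha))-D(\alpha)$ by $m$ calls, and stop if it is at most $\varepsilon$.

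**Theorem 2.** *Let $\mathcal Y$ be a compact metric space and let $\psi_i$ and $\Delta_i$ be continuous. Let $N(\varepsilon)$ be the number of calls made until the test succeeds. Then $\varepsilon N(\varepsilon)\to0$ in probability as $\varepsilon\to0$.*

The features may be infinite dimensional, and nothing is assumed about the location or uniqueness of the optimum. There is no conflict with the $\Omega(1/\varepsilon)$ lower bound of [9], whose instance depends on $\varepsilon$.

### 3.3 Labels That Are Positions

We now give a rate that is uniform over label sets and losses. Let $\mathcal Y$ be any finite subset of $[0,1]^d$, $d\ge2$, such as a pixel grid of arbitrary fineness. Let
$$\psi(x,y)=\phi(x)\otimes\varphi(y).$$
We assume that $\|\phi(x_i)\|\le1$ and that the Gram matrix of the $\phi(x_i)$ has smallest eigenvalue $\sigma>0$. The map $\varphi$ is the feature map of a Matérn kernel of smoothness $\nu>0$, normalized so that $\|\varphi(y)\|=1$. Thus (5) holds, and we take $R^2=2$.

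We use two standard properties of this kernel, both consequences of its spectral density. First, its Hilbert space $\mathcal H$ is the Sobolev space $H^r(\mathbb R^d)$, $r=\nu+d/2$, with an equivalent norm [19]. Second,
$$\|\varphi(u)-\varphi(v)\|^2\le C_0|u-v|^p,\tag{6}$$
where $p=2\nu$ if $\nu<1$, $p$ is any number in $(0,2)$ if $\nu=1$, and $p=2$ if $\nu>1$. In each case $p<r$, so
$$q=\frac{2r}{2r-p}\in(1,2).$$
Below, $C$ and $c$ are positive constants depending only on $d$, $p$ and the kernel.

**Theorem 3.** *For every loss and every $\varepsilon>0$, RESOLE followed by the correction in Lemma 4 returns $(w',\alpha)$ with $\mathbb E[P(w')-D(\alpha)]\le\varepsilon$ after at most*
$$T_0+Cm\Big(1+\sigma^{1/q-1}(\lambda m\varepsilon)^{-1/q}\Big)$$
*calls of the ordinary oracle. If $\nu<1$, then $1/q=d/(d+2\nu)$.*

For example, planar positions with the kernel $e^{-|u-v|}$ need $\mathcal O(\varepsilon^{-2/3})$ calls. The next theorem shows that the exponent is optimal whenever $\nu<1$.

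**Theorem 4.** *Let the $\phi(x_i)$ be orthonormal and let $\lambda m\varepsilon\le c$. There is a grid $\mathcal Y$ with the following property. Consider any randomized algorithm that knows the features, accesses the loss only through the oracle at arbitrary points, and makes at most*
$$c\,m\,(\lambda m\varepsilon)^{-d/(d+2\nu)}$$
*calls. For some loss with $L\le3B$, its output satisfies $\mathbb E\,P(w)-\min P>\varepsilon$.*

On these instances $T_0=\mathcal O(m)$. For $\nu<1$ the two bounds therefore agree in $m$, $\lambda$ and $\varepsilon$ up to a constant.

## 4 Relation to Existing Methods

**FASOLE [6], SDM [1] and pairwise BCFW [15].** These solvers call the oracle at $w(\alpha)$ and use a line search. RESOLE calls it at a point depending on the donor, which it draws at random. Its dyadic steps, a device used by Garber and Meshi [7], are never clipped. Obtaining a small gap at an intermediate iterate is standard [9,13].

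**Nearest extreme point oracle [8].** This is the closest earlier work. Garber and Wolf penalize the distance from a vertex to the *current iterate*, and they observe that this costs one linear optimization for binary or norm-uniform vertices. The leading term of their sublinear rate is proportional to $D^{*2}/t$, where $D^*$ is the diameter of a set of vertices supporting the optimum. This number is positive unless the optimum is a vertex. We penalize the distance to *one active label*, and the transport cost that replaces $D^{*2}$ tends to zero. Pokutta [17] obtains $o(1/t)$ rates for the plain Frank-Wolfe method under an additional sharpness condition.

**Exchange and transport methods.** Replacing one point of an equally weighted configuration is classical in optimal design [5]. Rule (4) can also be read as a one-particle proximal step in the transport metric [11]. Lemma 3 is a smooth dual counterpart of multiscale transport estimates such as those in [18].

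**Sparse approximation.** For $\nu<1$, the exponent $q$ is that of Makovoz's existence theorem [14] and of optimal quantization with power kernels [3]. Theorem 3 attains it by oracle calls, with an arbitrary loss, and for the duality gap.

Chen et al. [2] ask why locally optimal point sets perform well in kernel quadrature. Our analysis gives an answer for one notion of local optimality. Lemma 4 uses neither the finiteness of $\mathcal Y$ nor the sign of the loss. Take $m=\lambda=1$, $\phi=1$ and $\Delta_1(y)=\langle\mu-\varphi(y_1),\psi_1(y)\rangle$, where $\mu$ is the mean of $\varphi$ under any distribution on $[0,1]^d$. Then $2h$ is the squared maximum mean discrepancy. For $\nu<1$, every $k$-point configuration that cannot be improved by relocating one point thus has discrepancy $\mathcal O(k^{-1/2-\nu/d})$.

## 5 Comparison with WSS2

We compare the two rules on an explicit family of problems; we report no numerical experiments. SDA-WSS2 [6, Algorithm 2] starts from the same point as RESOLE. It takes $u$ of the highest score and makes the exact line search step from the active $v$ that gives the largest improvement.

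This choice also favors nearby pairs, so one might expect Theorem 1 to hold for WSS2. It does not, because distant labels can keep hiding the useful ones from the oracle.

**Theorem 5.** *For every integer $N\ge1$ there is an instance satisfying (5), with $m=\lambda=1$, $L\le1$, $R=2$ and $\omega\le3/N$, on which the following holds for $\varepsilon=1/(20000N^3)$. SDA-WSS2 still has $h>\varepsilon$ after $N^3=\Omega(1/\varepsilon)$ updates, however it breaks ties. RESOLE reaches $\mathbb Eh\le\varepsilon$ after $\mathcal O(\varepsilon^{-2/3})$ updates.*

## 6 Conclusions

Choosing the donor first lets the oracle use second order information at no extra cost. This gives an $o(1/\varepsilon)$ solver on all compact label sets and the optimal oracle complexity for rough Matérn features.

Theorem 3 counts oracle calls only; its final correction also requires convolutions in $d$ dimensions. We have not determined the optimal dependence on $\sigma$, the optimal exponent for $\nu>1$, or the rate of WSS2 for Matérn features.

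## Supplementary Material

### S.1 Proof of Theorem 1

With $w=w(\alpha)$ and $M_i$ given by (4), put
$$\Gamma_k(\alpha)=\sum_{i,v}\alpha_i(v)\big(M_i(v)-s_i(v,w)\big)\ge0.$$
By (3), an update at resolution $k$ increases $D$ by $\gamma_k\Gamma_k(\alpha)$ in expectation. Suppose we start at $\alpha$ and make $\tau$ such updates, with $\tau$ uniform on $\{0,\dots,T-1\}$. The total improvement over $T$ updates is at most $h(\alpha)$, so the resulting point $\tilde\alpha$ satisfies
$$\mathbb E\,\Gamma_k(\tilde\alpha)\le\frac{h(\alpha)}{\gamma_kT}.\tag{7}$$

**Lemma 1.** *For every $\beta\in\mathcal A^*$, $h(\alpha)\le\Gamma_k(\alpha)+\theta_kW(\alpha,\beta)$.*

*Proof.* By (4),
$$s_i(u,w)\le M_i(v)+\theta_kc_i(u,v)\quad\text{for all }u,v.\tag{8}$$
Subtract $s_i(v,w)$, multiply by $\pi_i(v,u)$ and sum. By (1), the left side is at least $h(\alpha)$. Now minimize over the $\pi_i$. ∎

**Lemma 2.** *Suppose that $h(\alpha)\le2\Gamma_{2^l}(\alpha)+\Phi_l$ for all iterates of each stage $l\ge1$, where $\Phi_l\ge0$ are constants. Then*
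$$\mathbb E\,h(\alpha^j)\le8^{-j}B+\sum_{l=1}^j8^{l-j}\Phi_l.$$

*Proof.* Initially $h\le L$. Note that $\theta_kR^2=B/(2k)$. In stage 0, Lemma 1 gives $\Gamma_1\ge h-B/2$. The value $h^+$ after an update therefore satisfies $\mathbb Eh^+-B/2\le(1-1/m)(\mathbb Eh-B/2)$. Hence
$$\mathbb Eh(\alpha^0)\le B/2+Le^{-T_0/m}\le B.$$
In stage $l\ge1$, with $k=2^l$, the assumption gives $\mathbb Eh^+-\Phi_l\le(1-\gamma_k/2)(\mathbb Eh-\Phi_l)$. The stage has $5/\gamma_k$ updates and $e^{-5/2}<1/8$. Thus $\mathbb Eh(\alpha^l)\le\Phi_l+\mathbb Eh(\alpha^{l-1})/8$, and induction finishes the proof. ∎

Let $\alpha$ be an iterate at resolution $k$. If $h(\alpha)>B/k$, Lemma 1 gives $\Gamma_k\ge h-B/(2k)\ge h/2$. Otherwise it gives $h\le\Gamma_k+\frac B{2k}\omega(B/k)$. Lemma 2 therefore applies with $\Phi_l=\frac12B2^{-l}\omega(B2^{-l})$, which proves Theorem 1. ∎

### S.2 Proof of Theorem 2

Now $\mathcal A$ consists of $m$-tuples of Borel measures of mass $1/m$. The iterates still have finite support, and Section S.1 holds with integrals in place of sums over $\beta$ and $\pi_i$.

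The set $\mathcal A$ is weakly compact. The function $D$ is weakly continuous, since it consists of single and double integrals of continuous functions. So $\mathcal A^*$ is nonempty, and any sequence with $h\to0$ has a subsequence converging weakly to some $\beta\in\mathcal A^*$.

Along this subsequence, Skorokhod's representation theorem gives couplings in which the distance between the two labels tends to zero almost surely. Each $c_i$ is bounded, continuous and zero on the diagonal, so the transport cost tends to zero. Hence $\omega(\eta)\to0$ as $\eta\to0$. By Theorem 1,
$$\eta_j:=2^j\,\mathbb Eh(\alpha^j)/B\to0.$$

Fix $\kappa\in(0,1)$ and put $Q=B/\varepsilon$. For small $\varepsilon$, take $j\ge1$ with $\kappa Q/2<2^j\le\kappa Q$. The test after stage $j$ uses $Q\le k'<2Q$. By (2) and (8), the gap at the tested point $\tilde\alpha$ is at most $\Gamma_{k'}(\tilde\alpha)+\varepsilon/2$. By (7),
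$$\mathbb E\,\Gamma_{k'}(\tilde\alpha)\le\frac{\eta_jB}{2^j}\cdot\frac{k'}{5\cdot2^j}\le\frac{8\eta_j\varepsilon}{5\kappa^2}.$$
By Markov's inequality this test fails with probability at most $4\eta_j/\kappa^2$, which tends to zero with $\varepsilon$. The number of calls up to and including it is at most
$$T_0+\sum_{l=1}^j(2T_l+m)\le T_0+22\kappa R^2/(\lambda\varepsilon).$$
Since $\kappa$ was arbitrary, the theorem follows. ∎

### S.3 Proof of Theorem 3

Inequality (8) bounds the scores of all labels by known numbers. The next lemma provides a function of small norm whose subtraction nearly flattens this bound.

**Lemma 3.** *Let $V\subset\Omega=[0,1]^d$ be finite and nonempty, let $g:V\to\mathbb R$, and put*
$$f(u)=\min_{v\in V}\big(g(v)+|u-v|^p\big).$$
*For every $\rho\in(0,1]$ one can construct from $g$ a function $z\in\mathcal H$ such that*
$$z+\min g\le g\ \text{ on }V,\qquad z+\min g\ge f-C\rho^p\ \text{ on }\Omega,\qquad\|z\|_{\mathcal H}\le C\rho^{p-r}.$$

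*Proof.* We may assume that $\min g=0$. Put $\rho_j=2^{-j}\sqrt d$. Fix a smooth probability density supported in the unit ball, and let $\chi_j$ be its rescaling to radius $\rho_{j+1}$. For $x\in\mathbb R^d$ define, with $\max\emptyset=-\infty$,
$$\Lambda_j(x)=\max\{f(u):u\in\Omega,\ |u-x|\le\rho_j\}-(2\rho_j)^p,$$
$$Z_0=0,\qquad Z_{j+1}=\max\{Z_j*\chi_j,\ \Lambda_{j+1}\}.$$

We claim that $Z_j(x)\le g(v)$ whenever $v\in V$ and $|x-v|\le\rho_j$. This holds for $j=0$. Assume it for $j$ and let $|x-v|\le\rho_{j+1}$. The convolution averages $Z_j$ over points within $\rho_j$ of $v$, so
$$(Z_j*\chi_j)(x)\le g(v).\tag{9}$$
Every $u$ in the definition of $\Lambda_{j+1}(x)$ has $|u-v|\le2\rho_{j+1}$, so $\Lambda_{j+1}(x)\le g(v)$ too. This proves the claim.

We also have $Z_j\ge\Lambda_j$; for $j=0$ this follows from $f\le\rho_0^p$ on $\Omega$. Averaging gives, for $u\in\Omega$ and $|x-u|\le\rho_{j+1}$,
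$$(Z_j*\chi_j)(x)\ge f(u)-(2\rho_j)^p.\tag{10}$$
Consequently $e_{j+1}=Z_{j+1}-Z_j*\chi_j$ takes values in $[0,(2\rho_j)^p]$. It vanishes outside a fixed bounded neighborhood of $\Omega$, so $\|e_j\|_{L^2}\le C\rho_j^p$.

Choose $J$ with $\rho/2<\rho_J\le\rho$ and put
$$z=Z_J*\chi_J=\sum_{j=1}^Je_j*\chi_j*\chi_{j+1}*\dots*\chi_J.$$
The two pointwise bounds follow from (9) and (10). The Fourier multipliers of the convolutions satisfy $|\hat\chi_l|\le1$ and $(1+|\xi|^2)^{r/2}|\hat\chi_j(\xi)|\le C\rho_j^{-r}$. Since $p<r$,
$$\|z\|_{\mathcal H}\le C\sum_{j\le J}\rho_j^{p-r}\le C\rho^{p-r}.\qquad∎$$

**Lemma 4.** *Let $\alpha$ have resolution $k$. From the at most $mk$ values $M_i(v)$ with $\alpha_i(v)>0$ one can construct, without further calls, a vector $w'$ such that*
$$P(w')-D(\alpha)\le\Gamma_k(\alpha)+CB\sigma^{1-q}k^{-q}.$$

*Proof.* Write $w=w(\alpha)$ and $\theta=\theta_k=B/(4k)$. If $\sigma k<1$, take $w'=w$. By (2) and (8) the gap is at most $\Gamma_k+2\theta$, which suffices.

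Otherwise put $\rho=(\sigma k)^{-1/(2r-p)}\le1$. For each $i$, apply Lemma 3 on the support of $\alpha_i$ with $g=M_i/(C_0\theta)$. Put $z_i=C_0\theta z$ and $t_i=C_0\theta\min g$. By (6) and (8), $s_i(u,w)\le C_0\theta f(u)$. So for every label $u$ and every active $v$,
$$s_i(u,w)-z_i(u)\le t_i+C\theta\rho^p\le M_i(v)-z_i(v)+C\theta\rho^p.\tag{11}$$

Let $\phi_1^*,\dots,\phi_m^*$ be the basis dual to $\phi(x_1),\dots,\phi(x_m)$ in their span, and set
$$w'=w-\sum_i\phi_i^*\otimes z_i.$$
Then $s_i(y,w')=s_i(y,w)-z_i(y)+z_i(y_i)$. By (11), the sum in (2) is at most $\Gamma_k(\alpha)+C\theta\rho^p$.

The Gram matrix of the dual basis has norm $1/\sigma$, and $\lambda m\theta=1/(2k)$. Hence
$$\frac\lambda2\|w'-w\|^2\le\frac{\lambda}{2\sigma}\sum_i\|z_i\|_{\mathcal H}^2\le\frac{C\theta}{\sigma k}\rho^{2p-2r}=C\theta\rho^p.$$
Finally, $\rho^p=(\sigma k)^{1-q}$. ∎

Since $h(\alpha)\le P(w')-D(\alpha)$, Lemma 4 lets us apply Lemma 2 with $\Phi_l=CB\sigma^{1-q}2^{-ql}$. As $q<2$ and $\sigma\le1$, we obtain
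$$\mathbb Eh(\alpha^j)\le CB\sigma^{1-q}2^{-qj}.$$
Interrupt stage $j+1$ after a uniformly random number of updates. By (7), the expected value of $\Gamma_{2^{j+1}}$ there is at most $\mathbb Eh(\alpha^j)/5$. Lemma 4 then gives a pair with expected gap at most $CB\sigma^{1-q}2^{-qj}$, after at most $T_0+22m2^j$ calls in total. Theorem 3 follows by taking the least $j\ge0$ for which this gap bound is at most $\varepsilon$. ∎

### S.4 Proof of Theorem 4

**The grid.** Let $\mathcal Y=\{1/n,\dots,1\}^d$ and $N=n^d-1\ge80$. For all coefficients $a$,
$$\Big\|\sum_ya_y\varphi(y)\Big\|^2\ge\kappa\|a\|^2,\qquad\kappa=cN^{-2\nu/d}\le1.\tag{12}$$
This is standard [19]; here is a short proof. Take a smooth $\chi$ with $\chi(0)=1$, supported in the open ball of radius $1/2$, and put $F=\sum_ya_y\chi(n(\cdot-y))$. The supports are disjoint, so $\|F\|_{H^l}\le Cn^{l-d/2}\|a\|$ for $l=0$ and $l=\lceil r\rceil$. Interpolation gives $\|F\|_{\mathcal H}\le Cn^\nu\|a\|$. Now apply the Cauchy-Schwarz inequality to $\|a\|^2=\langle F,\sum_ya_y\varphi(y)\rangle$.

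**The random loss.** Let $\bar\alpha_i(y)=1/(mN)$ for $y\ne y_i$, and let $\bar w=w(\bar\alpha)$. Orthogonality of the inputs gives $|\langle\bar w,\psi_i(y)\rangle|\le B$. With independent fair bits $b_{iy}$, define for $y\ne y_i$
$$\Delta_i(y)=B-\langle\bar w,\psi_i(y)\rangle+\zeta b_{iy}\in[0,3B],\qquad\zeta=\frac{\kappa}{32\lambda mN}.$$
Then $s_i(y,\bar w)=B+\zeta b_{iy}$ for $y\neq y_i$. In (1) with $\alpha=\bar\alpha$, the constant $B$ contributes $-B\sum_i\beta_i(y_i)\le0$. Writing $t=\|\beta-\bar\alpha\|$ and using (12), we get
$$\min P-D(\bar\alpha)\le\max_{t\ge0}\Big(\zeta\sqrt{mN}\,t-\frac{\kappa t^2}{2\lambda}\Big)=\frac\zeta{64}.\tag{13}$$

**Information per call.** We answer a query as follows. Treat all unrevealed bits as ones and find the best label, breaking ties by a fixed order. If it has an unrevealed bit, reveal that bit and repeat. Otherwise return the label.

The answer is correct, and no further bit is revealed during a call once a one appears. A call thus reveals at most two bits in expectation. After at most $mN/40$ calls, with probability at least $0.8$, at most $mN/4$ bits have been revealed.

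**The error.** Condition on such a history and on the random choices of the algorithm. The output $w$ is then fixed, and the unrevealed bits are independent and fair. Pair up the unrevealed labels within each example. This gives at least $(3mN/4-m)/2\ge mN/4$ pairs.

The score difference of a pair has the form $t+\zeta(b-b')$ with $t$ fixed. At most one of its three possible values lies in $(-\zeta/2,\zeta/2)$. So its absolute value is at least $\zeta/2$ with probability at least $1/2$, independently over pairs. By Hoeffding's inequality, at least $mN/16$ pairs have such a difference, with probability at least $1-e^{-mN/32}>0.9$.

Each of these pairs contributes at least $\zeta/(2mN)$ to the sum in (2). Hence $P(w)-D(\bar\alpha)\ge\zeta/32$. Together with (13),
$$\mathbb E\,P(w)-\mathbb E\min P\ge0.72\,\zeta/64>\zeta/100.$$
Some fixed choice of the bits therefore has expected error above $\zeta/100$. Choose the largest $n$ with $\zeta/100\ge\varepsilon$. If $\lambda m\varepsilon$ is small enough, then $N\ge80$ and $N\ge c(\lambda m\varepsilon)^{-d/(d+2\nu)}$. ∎

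### S.5 Proof of Theorem 5

Put $H=100N$, $J=2N^2$ and $\mu=1/(5HJ)$, so that $\varepsilon=\mu/20$. We measure weights, losses and scores in units of $\mu$, and improvements in units of $\mu^2$. The total weight is then $5HJ$. The scores are $s(y)=\Delta(y)-\langle x,\psi(y)\rangle$, where $x=\sum_y\alpha(y)\psi(y)$. A step from $v$ to $u$ gains at most $(s(u)-s(v))^2/(2c(u,v))$, with equality if it is not clipped.

**The instance.** Take orthogonal vectors $e_0,\dots,e_J$ of squared norm $1/H$. Orthogonally to them and to each other, take three families of $N$ vectors. The first family has squared norm $3/2$ and is denoted $f_{1,l}$. The other two have norm one and serve as $f_{j,l}$ for even $j$ and for odd $j\ge3$, respectively.

For $l=1,\dots,N$ define
$$t_l=\frac{1-(t_1+\dots+t_{l-1})/H}{3/2+1/H}\in[0.65,\,2/3],\qquad\xi=\frac1H\sum_lt_l\le\frac1{150}.$$
Besides the true label $o$, with zero features and loss, there are the following labels for $1\le j\le J$:

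- $g_j$ has features $(e_j-e_{j-1})/4$. Its loss is $1/2$ for $j=1$ and $(1+\xi)/4$ for $j\ge2$.
- $a_{j,l}$, $1\le l\le N$, has features $f_{j,l}-e_j$ and zero loss. These labels form *group $j$*.

The first update moves weight $4H$ from $o$ to $g_1$ and gains $H$.

**The invariant.** We show that the run consists of phases $j=1,\dots,J$. During phase $j$, each of $g_1,\dots,g_j$ has weight $4H$. There are $N$ *tokens* of weights $t_l$, which move one at a time to distinct labels of group $j$. They come from $o$ if $j=1$, and from distinct labels of group $j-1$ otherwise. All remaining weight, at least $HJ-N$, is on $o$, so the steps from $o$ below are never clipped.

In such a state $x$ equals $H(e_j-e_0)$ plus the contribution of the tokens. Up to an error of at most $0.01$, the scores are:

| label | score |
|---|---|
| $o$ and $g_j$ | $0$ |
| $g_{j+1}$ | $1/2$ |
| other $g_i$ | $1/4$ |
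| empty $a_{j,l}$ | $1$ |
| $a_{j,l}$ holding a token $t$ | $1-t\lVert f_{j,l}\rVert^2\le0.35$ |

Labels of the other groups have nonpositive scores. A label $a_{j-1,l}$ holding a token $t$ has score at most $-t\|f_{j-1,l}\|^2$. While group $j$ has an empty label, the oracle returns such a label $u$, with $s(u)\in[0.99,1]$.

*Case $j=1$.* The donor $o$ gains at least $0.99^2/3.02>0.32$. A token gains at most $1/6$. The donor $g_1$ has nonnegative score and is strictly farther from $u$ than $o$ is, so it gains strictly less than $o$. Hence $o$ is selected, and its $l$-th step moves exactly $t_l$.

*Case $j\ge2$.* The donors $o$ and $g_i$ gain at most $1.01^2/2<0.52$. A token in group $j$ gains at most $1/9$. Consider a token $t$ on $a_{j-1,l}$, and put $A=\|f_{j-1,l}\|^2\ge1$. The score difference is at least $0.99+tA$, and the squared distance is at most $1.02+A$. The step is therefore strictly clipped and moves the whole token. It gains at least
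$$t\big(0.99+tA-t(1.02+A)/2\big)\ge t(0.99-0.01t)>0.63.$$
So a token of group $j-1$ is selected.

*End of a phase.* When group $j<J$ is full, the oracle returns $g_{j+1}$. Its score is exactly $(1+\xi)/4+(1-\xi)/4=1/2$, and its squared distance to $o$ is $1/(8H)$. The step from $o$ thus moves $4H$ and gains $H$. Each active $g_i$ is at squared distance at least $1/(4H)$ and gains at most $2H\cdot0.51^2<H$. Tokens gain less than one. This starts phase $j+1$ and proves the invariant.

After $N^2$ phases, that is, after $N^2(N+1)$ updates, $N^2$ steps of gain $H$ remain. In the original units, $h\ge N^2H\mu^2=2\varepsilon$ up to this time. In particular, the stopping test of SDA-WSS2 has not succeeded.

**The transport cost.** Let $D(\alpha)\ge0$. All losses are at most $1/2$, so $\|x\|^2\le1/\mu$. If the groups hold total weight $z$, projection on the $3N$ vectors $f$ gives $\|x\|^2\ge z^2/(3N)$. Their share of the weight is thus $\mu z\le\sqrt{3N\mu}<1/N$.

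Labels in the groups have squared norm below $2$, and all others have squared norm at most $1/(8H)$. In the original units, $\sum_y\alpha(y)\|\psi(y)\|^2<3/N$. The same holds for $\beta\in\mathcal A^*$. Since $c(u,v)\le2\|\psi(u)\|^2+2\|\psi(v)\|^2$, we get $W(\alpha,\beta)\le12/N$ and $\omega\le3/N$. Theorem 1 gives
$$\mathbb Eh(\alpha^j)\le4\cdot2^{-j}\big(4^{-j}+2/N\big),$$
which is at most $\varepsilon$ for some $2^j=\mathcal O(N^2)=\mathcal O(\varepsilon^{-2/3})$.

**Condition (5).** Append to each $\psi(y)$ the coordinate $K-\sqrt{K^2-\|\psi(y)\|^2}$. The new squared norm is $2K$ times this coordinate, so (5) holds. The perturbation tends to zero as $K\to\infty$.

Our analysis allowed any empty label of group $j$ and any token of group $j-1$ to be selected. All other comparisons, including the clipping conditions, were strict, and there are finitely many such runs. By continuity, for large $K$ the perturbed run selects the same labels as one of them and keeps $h>\varepsilon$ for $N^3$ updates. The bound on $\omega$ had slack and also persists. ∎
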